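# EXCEPTIONAL SAMPLE SIZES IN SUP-NORM TESTING UNDER FINITE FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

For regression with regular design and i.i.d. symmetric errors, Rohde (2008) proved the lower bound $d_*(\log n/n)^{\beta/(2\beta+1)}$ for sup-norm testing against Hölder alternatives. The constant involves the error density only through its Fisher information, but the proof needs a further regularity assumption. We determine how far the bound can be undercut if the Fisher information is merely finite. The bound is always valid, and sharp, outside a set of sample sizes over which $\sum 1/(n\log n)$ converges. On the exceptional set even the rate may fail. For any $a_n\to\infty$ there is a strictly positive log-concave error density for which, along a subsequence, $\log n$ can be replaced by $a_n$. This is achieved by a distribution-free signed rank test that depends only on $\beta$ and the level. A series criterion tells exactly which improvements are possible on which sets of sample sizes. We also give a condition for the constant $d_*$ to be valid along the full sequence, which is necessary for unimodal densities, and a sharp moment condition on the score.

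**1. Introduction.** Suppose that we observe

$$Y_i=l(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at fixed design points in $[0,1]$, and that the hypothesis $l=0$ is to be tested against Hölder functions of exponent $\beta$ whose sup-norm is not too small. In Gaussian white noise, the smallest detectable sup-norm is of order

$$\rho_n:=(\log n/n)^{\nu},\qquad \nu:=\beta/(2\beta+1);$$

see Ingster (1993) for the rate, Lepski and Tsybakov (2000) for the constant and Dümbgen and Spokoiny (2001) for multiscale tests. The logarithm is the price for not knowing where $l$ deviates from zero. Rohde (2008) extended the lower bound to symmetric error densities $f$, with a constant $d_*$ given by the Fisher information, and measured the efficiency of a multiscale signed rank test against it. Besides positivity and finite Fisher information, her bound requires an expansion (E2) for moments of likelihood ratios. Whether $d_*\rho_n$ really limits what signed rank tests can achieve thus depends on whether (E2) can be dropped.

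We show that it can be dropped for almost all sample sizes, but not for all. Informally, a shift by $\theta$ may move a fraction $\sigma(\theta)\theta^2$ of the errors into a region where $f$ is negligible. A bump of height $\theta=(a/n)^\nu$ covers about $a/\theta^2$ design points and so produces about $a\sigma(\theta)$ such observations. A single one reveals its location. Finite Fisher information implies $\int_0\sigma(\theta)\,d\theta/\theta<\infty$. This makes $\sigma(\theta)\log(1/\theta)$ small at most scales, but not at every scale.

Among related work, Ermakov (2004) gives parametric efficiency bounds in the moderate deviation zone. Inglot (2019) studies how square integrability affects the Neyman–Pearson test in that zone for mixture alternatives. Arias-Castro et al. (2018) compare rank scans with oracle scans in exponential families. It is classical that extreme observations can improve rates when the Fisher information is infinite; see Ibragimov and Has'minskii (1981) and, for adaptive location estimation with log-concave errors, Wang and Gao (2026). In our examples the Fisher information is finite, and the score function may be arbitrarily close in $L_2$ to the normal one. To our knowledge, the sample sizes at which the bound can fail have not been described before.

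Section 2 introduces the test. Section 3 contains the lower bound and the matching examples. Section 4 treats error laws for which the bound holds along the full sequence. The proofs are collected in Section 5.

We assume throughout the design condition of Rohde (2008):

(D) $X_i=H^{-1}(i/n)$, where the distribution function $H$ has a density $h$ on $[0,1]$ that is continuous, strictly positive and of bounded variation.

For all statements about power we assume:

(F) The errors are independent copies of a variable $\varepsilon$ with a symmetric, absolutely continuous density $f$. The score $S:=-f'/f$ satisfies $I(f):=\mathbb ES(\varepsilon)^2<\infty$.

Rohde's condition (E1) is (F) together with $f>0$. For $\beta,L>0$, let $\mathcal H(\beta,L;I)$ consist of the functions on an interval $I$ whose derivative of order $k=\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-k$ and constant $L$. The alternatives belong to

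$$\mathcal H_h(\beta,L):=\{l: l\sqrt h\in\mathcal H(\beta,L;[0,1])\}.$$

Let $\gamma$ minimize $\|\gamma\|_2$ over $\mathcal H(\beta,1;\mathbb R)$ subject to $\gamma(0)\ge1$. It has compact support and bounded variation, and $|\gamma|\le\gamma(0)=1$ [Leonov (1999), Rohde (2008)]. We fix a level $\alpha\in(0,1)$ and a nondegenerate compact interval $J\subset(0,1)$, and write $\|\cdot\|_J$ for the sup-norm on $J$.

**2. A sign statistic centered at the top rank.** Let $\xi_i:=\operatorname{sign}(Y_i)$, and let $i^*$ be the index of the largest $|Y_i|$. For $q=1,2,\dots$ put

$$A_q:=\{1\le i\le n:|i-i^*|\le qn^{2\nu}\},\qquad T_n:=\max_{q\ge1}\Big\{\frac1{\sharp A_q}\Big(\sum_{i\in A_q}\xi_i\Big)^2-4\log q\Big\}.$$

The test $\phi_n$ rejects if $T_n>2\log(4/\alpha)$.

Suppose that $l=0$ and that the errors are independent, symmetric and continuously distributed, possibly heteroscedastic. Given the absolute values, the signs are independent Rademacher variables. Hoeffding's inequality therefore bounds the level by $\sum_q\alpha/(2q^2)<\alpha$ for every $n$. No correction for the location is needed, because the ranks select it.

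PROPOSITION 1. *Let $f(0)>0$. Suppose that along some sequence of sample sizes, $\delta_n\to0$, $n\delta_n^{1/\nu}\to\infty$, and there are numbers $e_n$ with*

$$n\,\mathbb P(\varepsilon>e_n)\to0,\qquad n\delta_n^{1/\beta}\,\mathbb P(\varepsilon>e_n-c\delta_n)\to\infty\quad\text{for every }c>0.\tag{1}$$

*Then along this sequence $\mathbb E_l\phi_n\to1$, uniformly over $l\in\mathcal H_h(\beta,L)$ with $\|l\sqrt h\|_{[0,1]}\ge\delta_n$.*

REMARK (*Combination with the multiscale test*). One may run $\phi_n$ and Rohde's test at level $\alpha/2$ each. The resulting signed rank test has the consistency properties of both.

**3. Asymptotic power and exceptional sample sizes.** Define

$$d_*:=\Big(\frac{2L^{1/\beta}}{(2\beta+1)I(f)\|\gamma\|_2^2}\Big)^{\nu},\qquad r_n(a):=d_*(a/n)^\nu,$$

so that $r_n(\log n)=d_*\rho_n$. The minimax power for known $f$ is

$$\pi_n(a):=\sup_{\phi:\,\mathbb E_0\phi\le\alpha}\ \inf\big\{\mathbb E_l\phi: l\in\mathcal H_h(\beta,L),\ \|l\sqrt h\|_J\ge r_n(a)\big\}.$$

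It is nondecreasing in $a$ and at least $\alpha$. Call $(a_n)$ *subcritical* if $a_n\ge1$ and $(\log n-a_n)/\sqrt{\log n}\to\infty$.

In this notation, Theorem 2 of Rohde (2008) says that $\pi_n(a_n)\to\alpha$ for all subcritical sequences under (E1) and (E2). The latter requires

$$\int f(z+\theta)^{1+\delta}f(z)^{-\delta}dz-1=\tfrac12\delta(1+\delta)\theta^2I(f)\big\{1+O(1/\log(1/|\theta|))\big\},$$

uniformly for small $\delta>0$.

For a set $\mathcal N$ of sample sizes let

$$\Sigma(\mathcal N,a):=\sum_{k\ge1}\max\{1/a_n: n\in\mathcal N,\ 2^k\le n<2^{k+1}\},\qquad\max\varnothing:=0.$$

THEOREM 1. *Assume* (D) *and* (F), *and let $(a_n)$ be subcritical. Then for every $\eta>0$ the set $\mathcal N_\eta:=\{n:\pi_n(a_n)\ge\alpha+\eta\}$ satisfies $\Sigma(\mathcal N_\eta,a)<\infty$.*

Taking the union of sufficiently remote tails of the sets $\mathcal N_{1/j}$ gives a set $\mathcal N$ such that

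$$\sum_{n\in\mathcal N}\frac1{n\log n}<\infty\qquad\text{and}\qquad\pi_n(a_n)\to\alpha\quad(n\notin\mathcal N).\tag{2}$$

Outside $\mathcal N$, Rohde's bound thus holds with its full second-order precision, without (E2) and without positivity. The next theorem shows that the exceptional sets in Theorem 1 cannot be made smaller.

THEOREM 2. *Let $(a_n)$ be subcritical and let $\mathcal N$ be infinite with $\Sigma(\mathcal N,a)<\infty$.*

(i) *There is a log-concave density satisfying* (F) *such that, for all $c,L>0$ and all designs* (D),

$$\inf\big\{\mathbb E_l\phi_n: l\in\mathcal H_h(\beta,L),\ \|l\sqrt h\|_{[0,1]}\ge c(a_n/n)^\nu\big\}\to1\qquad(n\in\mathcal N).\tag{3}$$

(ii) *After passing to an infinite subset of $\mathcal N$, this density can be taken strictly positive, with a continuous, bounded and integrable derivative.*

(iii) *There is also a density satisfying* (E1), *not log-concave, for which $\pi_n(a_n)\to1$ along all of $\mathcal N$.*

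THE SERIES CRITERION. Fix a subcritical sequence and an infinite set $\mathcal N$. By the two theorems, there is a density satisfying (F) with $\liminf_{n\in\mathcal N}\pi_n(a_n)>\alpha$ *if and only if* $\Sigma(\mathcal N,a)<\infty$. The criterion is the same for log-concave densities and for densities satisfying (E1). It is also the same if one demands that a distribution-free signed rank test have power tending to one.

EXAMPLES. (i) Along $n=2^{j^2}$, the factor $\log n$ can be replaced by $(\log n)^s$, $0<s<1$, for some density satisfying (F) exactly when $s>1/2$.

(ii) No such density allows a smaller constant than $d_*$ along the whole sequence $n=2^j$.

(iii) If $a_n\to\infty$, however slowly, every sufficiently sparse set meets the criterion. So $\rho_n$ need not be the minimax rate under (E1), even for log-concave errors that satisfy the smoothness assumptions of Rohde's Theorem 3. Her theorems themselves are not affected.

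Among log-concave laws, this behavior is topologically typical. Identify a log-concave density satisfying (F) with its score function $\psi(p):=S(F^{-1}(1-p))$, $0<p<1/2$, where $F$ is the error distribution function. These functions form the Baire space $\mathcal S$ of nonzero, nonnegative, nonincreasing elements of $L_2(0,1/2)$.

COROLLARY 1. *Let $a_n\to\infty$ be subcritical. Then $\limsup_n\pi_n(a_n)=1$ for all $\psi$ in a dense $G_\delta$ subset of $\mathcal S$.*

**4. Error laws without exceptional sample sizes.**

4.1. *A replacement for* (E2). For $0<|t|<1$ define

$$D(t):=\log_+\frac{f(\varepsilon)}{4f(\varepsilon+t)}\in[0,\infty],\qquad K(t):=\mathbb E\min\{D(t),\log(1/|t|)\},$$

and set $K(0):=0$. The even function $K$ measures the contribution of large likelihood ratios to a truncated Kullback–Leibler divergence. Consider the condition

(K) $\int_0^\theta K(t)\,dt=o(\theta^3)$ as $\theta\downarrow0$.

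THEOREM 3. *Assume* (D) *and* (F).

(i) *For every $s>1$, $\pi_n(s\log n)\to1$.*

(ii) *Under* (K), *$\pi_n(s\log n)\to\alpha$ for every $s\in(0,1)$.*

(iii) *Suppose that $f$ is unimodal, or that $\beta\ge1$ and $h$ is Lipschitz. If* (K) *fails, then $\limsup_n\pi_n(s\log n)>\alpha$ for some $s\in(0,1)$.*

By (i) and (2), $d_*$ is the exact minimax constant for almost all sample sizes whenever (F) holds. In the cases covered by (iii), it is the exact constant along the full sequence if and only if (K) holds. We do not claim that (K) is necessary in the remaining cases. The tests in (i) and (iii) use knowledge of $f$.

4.2. *Moments of the score.* One logarithm beyond finite Fisher information restores the whole conclusion of Rohde's theorem, and no weight of smaller order does.

THEOREM 4. *Assume* (D).

(i) *If* (F) *holds and $\mathbb E[S(\varepsilon)^2\log(1+|S(\varepsilon)|)]<\infty$, then $\pi_n(a_n)\to\alpha$ for every subcritical sequence.*

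(ii) *Let $\Psi\ge0$ be nondecreasing with $\Psi(x)=o(\log x)$ as $x\to\infty$. There are a log-concave density satisfying* (E1) *and a sequence $a_n=o(\log n)$ such that $\mathbb E[S(\varepsilon)^2\Psi(|S(\varepsilon)|)]<\infty$ and $\limsup_n\pi_n(a_n)=1$.*

**5. Proofs.** The letters $c,C$ denote positive constants that do not depend on $n$ or on the alternative. All remainder terms are uniform over the alternatives considered. By (D), the design spacings lie between $c/n$ and $C/n$, and $|\sum_ig(X_i)-n\int gh|$ is at most the total variation of $g$.

We begin with three lemmas. The polynomial argument in the first follows the proof of Theorem 4 in Rohde (2008).

LEMMA 1. (i) *Let $g\in\mathcal H(\beta,L;[0,1])$, $|g|\le\Delta$ and $b:=\min(\Delta,1)^{1/\beta}$. Then*

$$|g(x)-g(y)|\le C(\beta,L)\,\Delta\,(|x-y|/b)^{\min(\beta,1)}.$$

(ii) *For $B,\eta>0$ there is $\tau$ such that every $G\in\mathcal H(\beta,1;[-\tau,\tau])$ with $|G|\le B$ and $|G(0)|\ge1$ satisfies $\int_{-\tau}^\tau G^2\ge(1-\eta)\|\gamma\|_2^2$.*

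PROOF. For $\beta\le1$, (i) is immediate. For $\beta>1$, the Taylor polynomial of $g$ at $x$ is bounded by $(1+L)\Delta$ on an interval of length $b$ containing $x$. Equivalence of norms on polynomials of bounded degree gives $|g^{(j)}(x)|\le C\Delta b^{-j}$ for $j<\beta$, and (i) follows.

If (ii) failed, there would be counterexamples with $\tau\to\infty$. Their derivatives of order less than $\beta$ are uniformly bounded, by the same argument on unit intervals. The Arzelà–Ascoli theorem yields $G\in\mathcal H(\beta,1;\mathbb R)$ with $|G(0)|\ge1$ and $\|G\|_2<\|\gamma\|_2$, which is impossible. □

LEMMA 2. *There are a constant $B_0\ge d_*$ and tests of size $o(1)$ whose power tends to one uniformly over $l\in\mathcal H_h(\beta,L)$ with $\|l\sqrt h\|_{[0,1]}\ge B_0\rho_n$.*

PROOF. Reject if $(\sharp A)^{-1/2}|\sum_{i\in A}\tanh Y_i|>\sqrt{6\log n}$ for some index interval $A$. By Hoeffding's inequality the size is at most $2/n$. The odd function $t\mapsto\mathbb E\tanh(\varepsilon+t)$ is at least $c\min(t,1)$ for $t\ge0$. By Lemma 1(i), an interval at the maximum of $|l\sqrt h|$ gives a standardized sum with variance at most one and absolute mean at least $cB_0^{1/(2\nu)}\sqrt{\log n}$. Choose $B_0$ large. □

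Under (F), $u:=\sqrt f$ is locally absolutely continuous with $\|u'\|_2^2=I(f)/4$, as one sees by letting $\eta\downarrow0$ in $\sqrt{f+\eta}$. Put

$$O_\theta(x):=\sup_{|t|\le\theta}\Big|\frac{u(x+t)}{u(x)}-1\Big|,\qquad\omega(\theta):=\mathbb E\min\{1,O_\theta(\varepsilon)^3\},\qquad f^*_\theta(x):=\max_{|t|\le\theta}f(x+t).$$

The function $\omega$ is nondecreasing.

LEMMA 3. (i) $\int_0^\infty\omega(\theta)\theta^{-3}d\theta\le CI(f)$.

(ii) *As $\theta\downarrow0$, each of $\omega(\theta)$, $\mathbb E[O_\theta(\varepsilon)^2 1\{O_\theta(\varepsilon)>1/2\}]$ and $\int f_\theta^*1\{f^*_\theta>4f\}$ is $o(\theta^2)$.*

(iii) *For $\theta\le1$, $\ \omega(\theta)\le C\theta^{5/2}+16\theta^2\,\mathbb E[S(\varepsilon)^21\{|S(\varepsilon)|>\theta^{-1/2}\}]$.*

PROOF. The function $G(x):=\sup_{t\ne0}|u(x+t)-u(x)|/|t|$ is dominated by the Hardy–Littlewood maximal function of $u'$. The maximal operator is bounded on $L_2(\mathbb R)$ [Stein (1970), Chapter I]. Hence $V:=G(\varepsilon)/u(\varepsilon)$ satisfies

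$$\mathbb EV^2\le\|G\|_2^2\le CI(f),\qquad O_\theta(\varepsilon)\le\theta V.$$

Now (i) follows from $\int_0^\infty\min(1,\theta^3V^3)\theta^{-3}d\theta=3V^2/2$.

All three claims in (ii) follow by dominated convergence. For the first two, the integrands divided by $\theta^2$ are at most $V^2$ and tend to zero. For the third, $f^*_\theta\le4\theta^2G^2$ on $\{f^*_\theta>4f\}$. Where $u>0$, the indicator eventually vanishes. At almost every zero of $u$ we have $u'=0$, so $f^*_\theta=o(\theta^2)$ there.

For (iii), let $v:=u'1\{u>0,|S|>\theta^{-1/2}\}$ and $\bar v(x):=\int_{x-\theta}^{x+\theta}|v|$. Integrating $|u'|\le\theta^{-1/2}u/2+|v|$ gives

$$O_\theta\le\tfrac12\sqrt\theta(1+O_\theta)+\bar v/u,$$

and therefore $O_\theta\le\sqrt\theta+2\bar v/u$. Distinguishing whether or not $O_\theta\le2\sqrt\theta$, we obtain

$$\min(1,O_\theta^3)\le2\sqrt\theta\,O_\theta^2+16\bar v^2/u^2.$$

Take expectations and use $\|\bar v\|_2\le2\theta\|v\|_2$. □

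PROOF OF PROPOSITION 1. Let $\Delta:=\|l\sqrt h\|_{[0,1]}$, $\Delta_1:=\min(\Delta,1)$ and $\kappa:=(16\max h)^{-1/2}$.

*Step* 1. By Lemma 1(i), $|l(X_i)|\ge2\kappa\Delta$ for at least $cn\delta_n^{1/\beta}$ indices. For each of them,

$$\mathbb P_l(|Y_i|>e_n+\kappa\Delta)\ge\mathbb P(\varepsilon>e_n-\kappa\delta_n).$$

By (1), with probability tending to one, $\max|Y_i|>e_n+\kappa\Delta$ and $\max|\varepsilon_i|\le e_n$. Then $|l(X_{i^*})|>\kappa\Delta$.

Whenever this last inequality holds, Lemma 1(i) shows that $l(X_i)$ has constant sign and modulus at least $c\Delta$ for $|i-i^*|\le c'n\Delta_1^{1/\beta}$. Here $c'>0$ is a small constant. Put $q:=\lfloor c'n^{1-2\nu}\Delta_1^{1/\beta}\rfloor$, so that $q^{2\beta+1}\asymp n\Delta_1^{1/\nu}\to\infty$. The unconditional means $\mu_i:=\mathbb E_l\xi_i$ have the sign of $l(X_i)$ and modulus $\mathbb P(|\varepsilon|<|l(X_i)|)$. Since $f(0)>0$,

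$$(\sharp A_q)^{-1/2}\Big|\sum_{i\in A_q}\mu_i\Big|\ge c\,(n\Delta_1^{1/\beta})^{1/2}\Delta_1\ge cq^{\beta+1/2}.$$

*Step* 2. It remains to handle the dependence between $i^*$ and the signs. Condition on $i^*$ and on $M:=\max|Y_i|=y$. The other observations are then independent, each conditioned on $|Y_i|<y$. So $\sum_{i\in A_q}\xi_i$ has conditional variance at most $\sharp A_q$, and its conditional mean differs from $\sum_{i\in A_q}\mu_i$ by at most

$$2+2\sum_{i=1}^n\mathbb P_l(|Y_i|\ge y)\le2-2\log\mathbb P_l(M<y).$$

Evaluated at $y=M$, the last probability is uniformly distributed, so this bound is $O_p(1)$. Consequently

$$(\sharp A_q)^{-1/2}\Big|\sum_{i\in A_q}\xi_i\Big|\ge cq^{\beta+1/2}-O_p(1)$$

with probability tending to one, and $T_n\to\infty$ in probability. □

PROOF OF THEOREM 1. Step 1 is the usual reduction to a mixture of bumps, as in Dümbgen and Spokoiny (2001) and Rohde (2008). Step 2 is a one-sided version of Le Cam's square-root expansion. Step 3 sums over the scales.

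*Step* 1. For $1\le a\le\log n$ let $\delta:=r_n(a)$, $b:=(\delta/L)^{1/\beta}$ and $\theta:=\delta/\sqrt{\min h}$. Then

$$n\delta^2b\,I(f)\|\gamma\|_2^2=\frac{2a}{2\beta+1}.\tag{4}$$

Choose $N\asymp1/b$ functions $l_j(x):=\delta\gamma((x-x_j)/b)/\sqrt{h(x)}$ with disjoint supports in $J$. They belong to $\mathcal H_h(\beta,L)$, with $\|l_j\sqrt h\|_J=\delta$ and $|l_j|\le\theta$. Each support contains $m\le Cnb$ design points. By (4) and bounded variation,

$$m\theta^2\le Ca,\qquad\lambda:=I(f)\sum_il_j(X_i)^2\le\frac{2a}{2\beta+1}+o(1).\tag{5}$$

Let $\Lambda_j$ be the log-likelihood ratio of $l_j$ against zero, with value $+\infty$ where the null density vanishes. Put

$$z_n:=\log(N/\log n)=\frac{\log n}{2\beta+1}+O(\log\log n).$$

Under the null hypothesis the $\Lambda_j$ are independent. Hence $N^{-1}\sum_je^{\Lambda_j}1\{\Lambda_j\le z_n\}$ has mean at most one and variance at most $1/\log n$. Every level $\alpha$ test $\phi$ therefore satisfies

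$$\min_j\mathbb E_{l_j}\phi\le\alpha+(\log n)^{-1/2}+\max_j\mathbb P_{l_j}(\Lambda_j>z_n).\tag{6}$$

*Step* 2. Fix $j$ and let $i$ run over the $m$ indices in its support. Write

$$t_i:=l_j(X_i),\qquad W_i:=\frac{u(\varepsilon_i+t_i)}{u(\varepsilon_i)}-1,\qquad O_i:=O_\theta(\varepsilon_i),\qquad D_i:=\log_+\frac1{4(1+W_i)^2}.$$

Under $l_j$ we have $\Lambda_j=-2\sum\log(1+W_i)$, and

$$-2\log(1+W_i)\le-2W_i+W_i^2+2\min(1,|W_i|^3)+D_i.$$

For $W_i\ge0$ this follows from $\log(1+x)\ge x-x^2/2$, and for $-1/2\le W_i<0$ from the logarithmic series. For $W_i<-1/2$, the left side equals $\log4+D_i$, and $\log4<3/2$.

Moreover,

$$\mathbb EW_i^2\le-2\mathbb EW_i=\|u(\cdot+t_i)-u\|_2^2\le I(f)t_i^2/4.$$

Thus $-2W_i+W_i^21\{O_i\le1/2\}$ has mean at most $I(f)t_i^2/2$ and variance at most $2I(f)t_i^2+2\omega(\theta)$. Since $D_i=0$ when $O_i\le1/2$, we obtain

$$\Lambda_j\le\frac\lambda2+Z+2\sum_i\min(1,O_i^3)+\sum_i(O_i^2+D_i)1\{O_i>1/2\},\tag{7}$$

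where $\mathbb EZ=0$ and $\mathbb EZ^2\le2\lambda+2m\omega(\theta)$.

Now take $a=a_n$, and suppose that $a_n\omega(\theta)/\theta^2\to0$ along a subsequence. Then $m\omega(\theta)\to0$ by (5). The first sum in (7) has mean $m\omega(\theta)$, and the second is nonzero with probability at most $8m\omega(\theta)$. Hence $\Lambda_j\le a_n/(2\beta+1)+O_p(\sqrt{\log n})$. By subcriticality and (6), along any subsequence,

$$a_n\,\omega(\theta)/\theta^2\to0\quad\Longrightarrow\quad\pi_n(a_n)\to\alpha.\tag{8}$$

*Step* 3. By (8), $1/a_n\le C\omega(\theta)/\theta^2$ for all large $n\in\mathcal N_\eta$. In each block $[2^k,2^{k+1})$ meeting $\mathcal N_\eta$, choose $n_k\in\mathcal N_\eta$ with the smallest $a_n$. Put

$$j(k):=\lfloor\log_2(n_k/a_{n_k})\rfloor,\qquad\vartheta_j:=d_*2^{-j\nu}/\sqrt{\min h}.$$

If $j(k)=j$, the value of $\theta$ belonging to $n_k$ lies in $(\vartheta_{j+1},\vartheta_j]$. Discarding finitely many $k$, we thus have

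$$1/a_{n_k}\le C\omega(\vartheta_j)/\vartheta_j^2,\qquad2^{k-j-1}<a_{n_k}<2^{k-j+1}.$$

By the second relation, the sum of $1/a_{n_k}$ over all $k$ with $j(k)=j$ is at most eight times its first term. Consequently,

$$\sum_k\frac1{a_{n_k}}\le C\sum_j\frac{\omega(\vartheta_j)}{\vartheta_j^2}\le C\int_0^\infty\frac{\omega(\theta)}{\theta^3}\,d\theta<\infty,$$

by monotonicity of $\omega$ and Lemma 3(i). □

PROOF OF THEOREM 2. We construct the density from its score function, in the quantile parametrization familiar from rank theory [Hájek and Šidák (1967)].

*Step* 1. For $\psi\in\mathcal S$ put

$$\Gamma(p):=\int_0^p\psi,\qquad z(p):=\int_p^{1/2}\frac{dv}{\Gamma(v)}.$$

The symmetric law with $\mathbb P(\varepsilon>z(p))=p$ has the density given by $f(\pm z(p))=\Gamma(p)$ and $f(x)=0$ for $|x|\ge z(0+)$. It is absolutely continuous, with $S(z(p))=\psi(p)$ almost everywhere. Hence $f$ is log-concave, $f(0)>0$ and $I(f)=2\|\psi\|_2^2$. It is strictly positive exactly when $z(0+)=\infty$.

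*Step* 2. Let $\mathcal K$ be the set of $k$ for which $[2^k,2^{k+1})$ meets $\mathcal N$, and let $a_{(k)}$ be the minimum of $a_n$ over this intersection. Since $\sum_{\mathcal K}1/a_{(k)}<\infty$, there are $1\le M_k\to\infty$ with $\sum_{\mathcal K}M_k^3/a_{(k)}<\infty$. Define

$$\delta_{(k)}:=(a_{(k)}2^{-k})^\nu,\qquad\theta_k:=\delta_{(k)}/M_k,\qquad p_k:=M_k\delta_{(k)}^2/a_{(k)}.$$

All three sequences tend to zero, and

$$2^k\delta_{(k)}^{1/\beta}p_k=M_k\to\infty,\qquad\sum_{\mathcal K}\frac{p_k}{\theta_k^2}=\sum_{\mathcal K}\frac{M_k^3}{a_{(k)}}<\infty.\tag{9}$$

After removing finitely many $k$, we have $2^{-k}\le p_k<1/4$ and $\theta_k<1/2$.

Let $\chi(v):=v^{-1/3}$ for $0<v\le1$ and $\chi(v):=(2-v)_+$ for $v>1$. For any $\psi_0\in\mathcal S$ set

$$\psi_k(p):=\frac1{\theta_k}\chi\Big(\frac{\max(p,4^{-k})}{p_k}\Big),\qquad\psi:=\Big(\psi_0^2+\sum_{k\in\mathcal K}\psi_k^2\Big)^{1/2}.$$

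The sum is locally finite on $(0,1/2]$, and $\|\psi_k\|_2^2\le\|\chi\|_2^2\,p_k/\theta_k^2$. So $\psi\in\mathcal S$ by (9).

For $4^{-k}\le p\le p_k$ we have $\Gamma(p)\ge p\psi(p)\ge\theta_k^{-1}p_k^{1/3}p^{2/3}$. This gives $z(4^{-k})-z(p_k)\le3\theta_k$. For $n\in\mathcal N\cap[2^k,2^{k+1})$ put $e_n:=z(4^{-k})$. Then

$$n\,\mathbb P(\varepsilon>e_n)\le2^{1-k},\qquad\mathbb P(\varepsilon>e_n-3\theta_k)\ge p_k.$$

Since $\theta_k=o(\delta_{(k)})$ and $a_{(k)}\to\infty$, (9) shows that Proposition 1 applies with $\delta_n:=c2^{-\nu}\delta_{(k)}\le c(a_n/n)^\nu$. This proves (i).

*Step* 3. For (ii), take the normal score function $\psi_0(p)=\Phi^{-1}(1-p)$ and keep only a subsequence $k_1<k_2<\cdots$ of $\mathcal K$, chosen inductively. Each $\psi_k$ is bounded, and $\sum_{\mathcal K}\|\psi_k\|_1\le\|\chi\|_1\sum_{\mathcal K}p_k/\theta_k<\infty$. Once $k_1,\dots,k_j$ are fixed, we therefore have

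$$\Gamma(p)\le C_j\,p\sqrt{\log(1/p)}+\sum_{k\in\mathcal K,\,k\ge k_{j+1}}\|\psi_k\|_1,$$

with $C_j$ independent of all later choices. The reciprocal of the first term is not integrable at zero. By monotone convergence, a large $k_{j+1}$ ensures $z(0+)\ge j$. Hence $f>0$.

Since $\psi$ is continuous and vanishes at $1/2$, the derivative $f'$ is continuous. It is integrable by unimodality. It is bounded because $\Gamma(p)\le\sqrt p\,\|\psi\|_2$ and $\psi(p)\le\|\psi\|_2/\sqrt p$, so that $|f'|=\Gamma\psi\le\|\psi\|_2^2$.

*Step* 4. For (iii), let $\zeta$ be a smooth density supported in $[-1,0]$ with $I(\zeta)<\infty$. Let $f$ be proportional to

$$\Phi'(y)+\sum_{k\in\mathcal K}\frac{p_k}{\theta_k}\,\zeta\Big(\frac{|y|-2k}{\theta_k}\Big).$$

The functional $g\mapsto\int g'^2/g$ is subadditive, so (E1) follows from (9).

For $n\in\mathcal N\cap[2^k,2^{k+1})$, reject if the test of Lemma 2 does, or if some $|Y_i|$ lies in $(2k,2k+1)$. Only the normal component charges this interval, so the size tends to zero. Consider an alternative not covered by Lemma 2. By Lemma 1(i), for large $k$ it has at least $cn\delta_{(k)}^{1/\beta}$ indices with $\theta_k<|l(X_i)|<1$. Each of them independently causes rejection with probability at least $cp_k$. By (9) the power tends to one. □

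PROOF OF COROLLARY 1. Let $U_j$ be the set of $\psi\in\mathcal S$ for which the infimum in (3), with $c=1/j$, exceeds $1-1/j$ for some $n\ge j$.

Convergence in $\mathcal S$ implies uniform convergence of $\Gamma$ and locally uniform convergence of $z$. The densities then converge wherever the limiting density is positive, and hence in $L_1$ by Scheffé's lemma. Changing $f$ to $\tilde f$ changes any rejection probability by at most $n\|f-\tilde f\|_1$. So $U_j$ is open.

Next, choose an infinite $\mathcal N$ with $\Sigma(\mathcal N,a)<\infty$ and apply step 2 above to an arbitrary $\psi_0$. The result lies in every $U_j$. The bound $\|\psi-\psi_0\|_2^2\le\sum_{\mathcal K}\|\psi_k\|_2^2$ can be made arbitrarily small by removing finitely many $k$. So $\bigcap_jU_j$ is dense. Each of its elements has the asserted property, since $1/j\le d_*$ for large $j$. □

PROOF OF THEOREM 3. Step 1 proves (ii). Step 2 constructs a test and proves (i). Step 3 shows that the same test gains power when (K) fails.

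*Step* 1. Fix $s<s'<1$, and take the bumps $l_j$ from the proof of Theorem 1 with $a=s'\log n$. For $v_0:=(s/s')^\nu\le v\le1$, the function $vl_j$ is an admissible alternative for $\pi_n(s\log n)$. By (K),

$$\int_{v_0}^1K(vt)\,dv\le|t|^{-1}\int_0^{|t|}K=o(t^2).$$

In view of (5), there are $v_j\in[v_0,1]$ with $\sum_iK(v_jl_j(X_i))=o(\log n)$. Replace $l_j$ by $v_jl_j$; relations (5)–(7) remain valid.

Markov's inequality gives $\sum_i\min\{D_i,\log(1/|t_i|)\}=o_p(\log n)$. Since $\log(1/|t_i|)\ge c\log n$, with probability tending to one no $D_i$ is truncated. Hence $\sum_iD_i=o_p(\log n)$. By (5) and Lemma 3(ii), the other random terms in (7) are $o_p(\log n)$ as well. Thus $\Lambda_j\le s'\log n/(2\beta+1)+o_p(\log n)$, and (6) proves (ii).

*Step* 2. Fix $s\in[1/2,2]$ and $\eta\in(0,1/10)$. By Lemma 2 it suffices to treat

$$\mathcal M_n:=\{l\in\mathcal H_h(\beta,L):\|l\sqrt h\|_J\ge r_n(s\log n),\ \|l\sqrt h\|_{[0,1]}\le B_0\rho_n\}.$$

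Put $B:=B_0/\sqrt{\min h}$ and $b_n:=\rho_n^{1/\beta}$, so that $nb_n\rho_n^2=\log n$. The functions $l/\rho_n$, $l\in\mathcal M_n$, are bounded by $B$. By Lemma 1(i) they are equicontinuous on the scale $b_n$.

For $\tau\ge2$, a *window* is the set of indices of the design points in an interval $[(j-\tau)b_n,(j+\tau)b_n]\subset[0,1]$, $j\in\mathbb N$. For $l\in\mathcal M_n$, let $A(l)$ be the window centered nearest to a maximizer of $|l\sqrt h|$ on $J$. Lemma 1(ii), (4) and equicontinuity show that for large $\tau$ and then large $n$,

$$\mathcal E(l):=\frac{I(f)}2\sum_{i\in A(l)}l(X_i)^2\ge\frac{(s-\eta)\log n}{2\beta+1}.\tag{10}$$

Let $\eta'>0$. Choose an odd $S_0\in C_c^\infty(\mathbb R)$ within $\eta'$ of $S$ in $L_2(f)$. For each window $A$, choose an $\eta'\rho_n$-net, in the maximum norm, among the vectors $(l(X_i))_{i\in A}$, $l\in\mathcal M_n$. By equicontinuity its size can be bounded independently of $n$ and $A$. With $0/0:=0$, define

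$$w(y):=\min\Big\{\log_+\frac{f^*_{B\rho_n}(y)}{4f(y)},\ \log n\Big\},\qquad Q(A,t):=\sum_{i\in A}\big\{\log(1+t_iS_0(Y_i))+w(Y_i)\big\}.$$

Reject if $Q(A,t)>(1+\eta)\log n/(2\beta+1)$ for some window $A$ and some $t$ in its net.

Since $w$ is even and $S_0$ is odd, Lemma 3(ii) gives

$$\mathbb E_0e^{Q(A,t)}=(\mathbb Ee^{w(\varepsilon)})^{\sharp A}=(1+o(\rho_n^2))^{\sharp A}=n^{o(1)}.$$

There are $O(n^{1/(2\beta+1)})$ pairs $(A,t)$, so the size tends to zero by Markov's inequality.

Under $l$, take $A=A(l)$ and the net point $t$ nearest to $l$. Taylor expansion and partial integration give $\mathbb ES_0(\varepsilon+x)=x\,\mathbb E(S_0S)(\varepsilon)+O(x^2)$. By Chebyshev's inequality,

$$\sum_{i\in A}\log(1+t_iS_0(Y_i))=\mathbb E(S_0S)(\varepsilon)\sum_{i\in A}t_il(X_i)-\tfrac12\mathbb ES_0(\varepsilon)^2\sum_{i\in A}t_i^2+o_p(\log n).$$

For $\eta'$ small in terms of $\tau$ and $\eta$, this exceeds $\mathcal E(l)-\eta\log n/(2\beta+1)$ with probability tending to one. Up to an event of vanishing probability, the test therefore rejects whenever

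$$\mathcal E(l)+\Omega>\frac{(1+2\eta)\log n}{2\beta+1},\qquad\Omega:=\sum_{i\in A(l)}w(Y_i)\ge0.\tag{11}$$

For $s>1+3\eta$ this follows from (10). Together with monotonicity of $\pi_n$, this proves (i).

*Step* 3. If (K) fails, then $\int_{\theta/2}^\theta K\ge c_0\theta^3$ for some $c_0>0$ along a sequence $\theta\downarrow0$. For each such $\theta$, let $n$ be the largest integer with $r_n(\frac12\log n)\ge2\theta\sqrt{\max h}$. Then $\theta\asymp\rho_n$ and $\theta\le B\rho_n$. In this step, no constant depends on $s$, $\eta$ or $\tau$.

By Lemma 1(i), $|l(X_i)|\ge\theta$ for at least $cnb_n$ indices in $A(l)$. The even function $\bar w(t):=\mathbb Ew(\varepsilon+t)$ satisfies

$$\bar w(t)\ge K_n(t):=\mathbb E\min\{D(t),\log n\}\qquad(|t|\le B\rho_n),$$

and $K_n\ge K$ on $[\theta/2,\theta]$ for large $n$. We claim that for large $\tau$, each $l\in\mathcal M_n$ either satisfies (11) with certainty or has

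$$\mu:=\mathbb E_l\Omega\ge c_1\log n.\tag{12}$$

First let $f$ be unimodal. If $t>0$ and $D(t)>0$, then $\varepsilon+t>0$. So $D$ and $K_n$ are nondecreasing in $t>0$, and $K_n(\theta)\ge2c_0\theta^2$. This gives $\mu\ge cnb_n\theta^2$, which is (12).

Next let $\beta\ge1$ and let $h$ be Lipschitz. If $|l(X_i)|>\theta/2$ throughout $A(l)$, then $\mathcal E(l)\ge c\tau\log n$, and (11) holds for large $\tau$. Otherwise the sequence $|l(X_i)|$, $i\in A(l)$, crosses $[\theta/2,\theta]$. By Lemma 1(i) its steps are at most

$$\Delta_n:=C\rho_n/(nb_n)=C\rho_n^3/\log n.$$

Divide $[\theta/2,\theta]$ into closed intervals with lengths between $\Delta_n$ and $2\Delta_n$. Each contains a member of the sequence. On each, $\bar w$ varies by at most $2\Delta_n\|f'\|_1\log n=O(\rho_n^3)$. Hence

$$\mu\ge\frac1{4\Delta_n}\Big(\int_{\theta/2}^\theta\bar w-O(\rho_n^4)\Big),$$

which again gives (12).

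Since $0\le w\le\log n$, we have $\mathbb E_l\Omega^2\le\mu^2+\mu\log n$. Under (12), the Paley–Zygmund inequality yields

$$\mathbb P_l\big(\Omega\ge\tfrac12c_1\log n\big)\ge p:=\frac{c_1}{4(1+c_1)}.$$

Choose $s<1$ and $\eta$ with $1-s+3\eta<c_1/2$. By (10) and (11), the test has size $o(1)$ and minimal power at least $p-o(1)$ along our sequence. Randomizing up to level $\alpha$ gives minimal power at least $\alpha+(1-\alpha)p-o(1)$. □

PROOF OF THEOREM 4. In (8) we have $a_n\le\log n\le C\log(1/\theta)$ for large $n$. Under the moment condition, Lemma 3(iii) gives $\log(1/\theta)\,\omega(\theta)/\theta^2\to0$. This proves (i).

For (ii), use the notation of the proof of Theorem 2 and put

$$w_k:=1+\int_0^2\chi(v)^2\,\Psi\big((2^k/v)^{1/2}\big)\,dv.$$

Dominated convergence gives $w_k=o(k)$. Set $a_n:=\sqrt{kw_k}$ for $2^k\le n<2^{k+1}$, so that $a_n=o(\log n)$ and $w_k/a_{(k)}\to0$. Choose an infinite $\mathcal K$ and $M_k\to\infty$ with $\sum_{\mathcal K}M_k^3w_k/a_{(k)}<\infty$.

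Steps 2 and 3 of that proof yield a strictly positive log-concave density with $\limsup_n\pi_n(a_n)=1$. Since $\|\psi_0\|_2^2=1/2$, we may remove finitely many $k$ beforehand so that $\|\psi\|_2\le1$. Then $\psi(p)\le p^{-1/2}$ by monotonicity. Using $p_k\ge2^{-k}$, we conclude that

$$\mathbb E[S(\varepsilon)^2\Psi(|S(\varepsilon)|)]\le2\int_0^{1/2}\psi_0(p)^2\Psi(p^{-1/2})\,dp+2\sum_{k\in\mathcal K}\frac{p_k}{\theta_k^2}\,w_k<\infty.\qquad\square$$

## REFERENCES

ARIAS-CASTRO, E., CASTRO, R. M., TÁNCZOS, E. and WANG, M. (2018). Distribution-free detection of structured anomalies: Permutation and rank-based scans. *J. Amer. Statist. Assoc.* **113** 789–801.

DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

ERMAKOV, M. S. (2004). On asymptotically efficient statistical inference for moderate deviation probabilities. *Theory Probab. Appl.* **48** 622–641.

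HÁJEK, J. and ŠIDÁK, Z. (1967). *Theory of Rank Tests.* Academic Press, New York.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

INGLOT, T. (2019). Intermediate efficiency of tests under heavy-tailed alternatives. arXiv:1902.06622.

INGSTER, YU. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2**.

LEONOV, S. L. (1999). Remarks on extremal problems in nonparametric curve estimation. *Statist. Probab. Lett.* **43** 169–178.

LEPSKI, O. V. and TSYBAKOV, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117** 17–48.

ROHDE, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Ann. Statist.* **36** 1346–1374.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

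WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
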